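# THE COST OF DISTINCT VALUES: GIBBS SAMPLING FOR BINOMIAL EMPIRICAL BAYES MODELS WITH POLYA TREE PRIORS

Claude

*Autonomous unpublished manuscript*

Lavine (1994) put a Polya tree in place of the Dirichlet process in the empirical Bayes model, so that the latent parameters could be distinct, and computed the posterior with a Gibbs sampler. The relaxation time of that sampler, in random-scan form, is studied for $n$ binomial counts with a fixed number $k\ge2$ of trials and for dyadic trees with $\mathrm{Beta}(a_m,a_m)$ splits at level $m$. It is bounded by a polynomial in $n$, uniformly over the data, if and only if $\sum a_m<\infty$ and $\inf a_m^{1/m}>0$. The first condition holds exactly when ties have positive probability, so no tree of this form gives both distinct values and a polynomial bound. For $a_m\propto m^\gamma$ with $\gamma>-1$, the logarithm of the worst-case relaxation time has exact order $(\log n)^{\gamma+2}$, and data from fair coins attain this order almost surely. For $\gamma\ge2$ and almost every common success probability, the relaxation time is almost surely superpolynomial along a subsequence of sample sizes.

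*Key words and phrases.* Dirichlet processes, Markov chain Monte Carlo, mixtures, spectral gap, tail-free processes.

## 1. Introduction

In the empirical Bayes model of Antoniak (1974) and Berry and Christensen (1979), latent parameters $\Theta_1,\dots,\Theta_n$ are drawn from a Dirichlet process, and some of them may therefore coincide. Lavine (1994, Section 5) removed the ties by using a Polya tree. He extended the Gibbs sampler of Escobar (1994), noted that a single update is about equally easy under the two priors, and analyzed binomial data with $a_m=m^2$. We ask how many updates are needed, and whether a better choice of $a_m$ could keep that number polynomial while still avoiding ties. In the worst case over the data, it cannot.

The closest earlier work concerns other priors. Petrone, Roberts and Rosenthal (1998) prove uniform ergodicity, with quantitative rates, for Dirichlet process samplers. Tosh and Dasgupta (2014) give lower bounds for finite normal mixtures, and Jonasson (2026) treats multinomial mixtures and topic models. Woodard and Rosenthal (2013) obtain slow mixing on random data in motif discovery. For a Polya tree on latent parameters, Shenoy and Weinstein (2026) prove posterior consistency, but we know of no earlier analysis of how the relaxation time grows with $n$.

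Section 2 proves an upper bound valid for every sequence $(a_m)$ and every data set. Section 3 characterizes the sequences for which a polynomial bound holds. Section 4 shows that, for power sequences, tosses of a fair coin attain the upper bound up to a constant in the exponent. Section 5 shows that slow mixing does not require the success probability to be a partition point.

Let $\Omega=[0,1)$, and call a dyadic interval of length $2^{-m}$ a cell of level $m$. Fix numbers $a_m\in(0,\infty)$ and put $S_m=a_1+\dots+a_m$. For each cell $B$ of level $m-1$, the random measure $\mathcal P$ gives the left half of $B$ a conditional probability $Y_B\sim\mathrm{Beta}(a_m,a_m)$, independently over cells. Write $\mathcal P_B=\mathcal P(\cdot\mid B)$. Given $\mathcal P$, the $\Theta_i$ are i.i.d. from $\mathcal P$, so their joint law is $M=\mathbb E\mathcal P^{\otimes n}$. The counts $x_i$ are then drawn independently from $b_x(\Theta_i)$, where $b_x(\theta)=\binom kx\theta^x(1-\theta)^{k-x}$ and $k\ge2$ is fixed. Let $n_x$ be the number of counts equal to $x$, and set

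$$p_x(P)=\int b_x\,dP,\qquad \ell(P)=\prod_i p_{x_i}(P),\qquad Z=\mathbb E\,\ell(\mathcal P).$$

The posterior of $\boldsymbol\Theta=(\Theta_1,\dots,\Theta_n)$ is $\pi(d\boldsymbol\theta)=Z^{-1}\prod_i b_{x_i}(\theta_i)\,M(d\boldsymbol\theta)$.

**DEFINITION 1.** A step of the Gibbs sampler chooses $i$ uniformly and redraws $\Theta_i$ from its conditional law under $\pi$. Let $E_i$ denote conditional expectation under $\pi$ given the other coordinates. The relaxation time, or inverse spectral gap, is

$$\tau=\sup_f\frac{\operatorname{Var}_\pi f}{\mathcal E(f)},\qquad \mathcal E(f)=\frac1n\sum_i\int(f-E_if)^2\,d\pi,$$

the supremum being over nonconstant $f\in L^2(\pi)$. Let $T(n)$ be the largest value of $\tau$ over data sets of size at most $n$.

We use the following standard facts.

1. The measures $\mathcal P_B$ for the cells of one level are independent of each other and of the masses of those cells. The prior has full weak support. If $B$ has level $m-1$ and its halves contain $N_0$ and $N_1$ of the $\Theta_i$, then $Y_B$ given $\boldsymbol\Theta$ and the data is $\mathrm{Beta}(a_m+N_0,a_m+N_1)$ [Ferguson (1974), Lavine (1992)].

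2. Since $\Pr[\Theta_1=\Theta_2]=\prod_m(a_m+1)/(2a_m+1)$, the $\Theta_i$ are almost surely distinct exactly when $\sum a_m=\infty$. The Dirichlet process is the case $a_m\propto2^{-m}$.

3. Suppose that changing one coordinate of a point of $A$ always gives a point of $A\cup F$. A stationary step then leaves $A$ with probability $\mathcal E(1_A)\le\pi(F)$. This gives the conductance bound [Lawler and Sokal (1988)]
$$\tau\ge\pi(A)\pi(A^c)/\pi(F).\tag{1}$$
Moreover, any $s$ single-coordinate updates that preserve $\pi$, started from $\pi(\cdot\mid A)$, leave $A$ with probability at most $s\pi(F)/\pi(A)$. The bottlenecks found below therefore trap the systematic scan as well.

The letters $c$ and $C$ denote positive constants that do not depend on the sample size and may change from line to line.

## 2. An upper bound for every data set

We first bound the prior cost of moving mass into a few cells. For a level $D$, put

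$$a_*=\min(1,a_1,\dots,a_D),\qquad K=2^{D+1}n\,a_*^{-1}(en)^{S_D}.$$

**LEMMA 1.** *If $B_1,\dots,B_r$ are cells of level $D$ and $(q_0,\dots,q_r)$ is a probability vector, then, as measures,*

$$\mathbb E\Big(q_0\mathcal P+\sum_{j=1}^rq_j\mathcal P_{B_j}\Big)^{\otimes n}\le K^rM.$$

PROOF. Label each coordinate by its cell of level $D$. By Fact 1, the two probability measures have the same conditional law given the labels, so it suffices to compare the laws of the labels. The law on the left is obtained from the law under $M$ by $r$ operations of the following kind: each label is replaced by a fixed cell $B$, independently with some probability $\lambda$. These operations are linear and monotone, so we need only treat one.

Fix a string of $n$ labels, $N$ of which equal $B$. Let $g_l$ be the prior probability of the string made of the other $n-N$ labels and $l$ copies of $B$. After the operation, our string has probability

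$$\sum_{s=0}^N\binom Ns\lambda^s(1-\lambda)^{n-s}g_{N-s}.\tag{2}$$

By conjugacy,

$$\frac{g_{l+1}}{g_l}=\prod_{m=1}^D\frac{a_m+N_m}{2a_m+N_{m-1}},$$

where $n-N+l=N_0\ge\dots\ge N_D=l$ count the labels in the successive ancestors of $B$. When $N_m\ge1$, the $m$th factor is at least

$$\frac{N_m}{N_{m-1}}\cdot\frac{N_m+a_m}{N_m+2a_m}\ge\frac{N_m}{N_{m-1}}\max\big(\tfrac12,e^{-a_m/N_m}\big).$$

Hence, for $l\ge1$,

$$\frac{g_{l+1}}{g_l}\ge\frac{l+1}{n-N+l+1}\cdot\frac l{l+1}e^{-S_D/l}.$$

For $l=0$, a factor with $N_m=0<N_{m-1}$ is at least $a_*/(3N_{m-1})$, and a factor with $N_{m-1}=0$ equals $1/2$. Thus $g_1/g_0\ge2^{-D-1}a_*/(n-N+1)$. Multiplying over $N-s\le l<N$ gives $\binom Nsg_{N-s}\le K\binom nsg_N$, so (2) is at most $Kg_N$. □

**THEOREM 1.** *Let $n\ge2$ and $D=\lceil\log_2((4k+6)n)\rceil$. For every sequence $(a_m)$ and every data set of size $n$,*

$$\log\tau\le C\{(1+S_D)\log n+\log(1/a_*)\},$$

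*where $C$ depends only on $k$.*

PROOF. We use random paths, in the manner of Diaconis and Stroock (1991) and Sinclair (1992). By Carathéodory's theorem, $\ell$ has a maximizer $Q=\sum_{j=1}^{k+1}q_j\delta_{t_j}$ among probability measures on $[0,1]$. On the interval $\{(1-1/n)t_j+y/n:1/4\le y\le3/4\}$,

$$b_x(\theta)\ge\max\{(1-1/n)^kb_x(t_j),\ (4n)^{-k}\}.$$

This interval contains at least $2k+2$ cells of level $D$. Choose two of them, $B_j$ and $B_j'$, in such a way that all $2k+2$ chosen cells are different.

Draw $(\mathcal P,\boldsymbol\Theta)$ from the posterior and, independently, $\mathcal P'$ from the prior. Put $\mathcal Q=\sum q_j\mathcal P_{B_j}$ and $\mathcal Q'=\sum q_j\mathcal P'_{B_j'}$. Then

$$\min\{p_x(\mathcal Q),p_x(\mathcal Q')\}\ge\max\{(1-1/n)^kp_x(Q),\ (4n)^{-k}\}.\tag{3}$$

Given these variables, draw $\Theta_i'$ and $\Theta_i''$ independently from the laws proportional to $b_{x_i}\,d\mathcal Q$ and $b_{x_i}\,d\mathcal Q'$. Note that $\boldsymbol\Theta''$ is independent of $\boldsymbol\Theta$.

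For each $x$, assign the times $0,1/n_x,\dots,(n_x-1)/n_x$ in uniformly random order to the indices with $x_i=x$. Order all indices by time, breaking ties by $x$. Replace $\Theta_i$ by $\Theta_i'$ in this order, and then replace $\Theta_i'$ by $\Theta_i''$ in the same order. This defines a path $z^0,\dots,z^{2n}$. We claim that every $z^s$ has law at most $n^CK^{2k+2}\pi$.

At a fixed stage of either half of the path, the set $I$ of replaced indices is uniform among sets containing $s_x$ indices of each type $x$. The $s_x$ are nonrandom, and $\lambda n_x\le s_x\le\lambda n_x+1$ for a common $\lambda\in[0,1]$. Let $\lambda'$ be the point of $[1/n,1-1/n]$ nearest to $\lambda$. Then $s_x$ is within 3 of a mode of the binomial $(n_x,\lambda')$ law, whose consecutive probabilities have ratios between $n^{-2}$ and $n^2$. That law therefore gives $s_x$ probability at least $n^{-C}$. It follows that each value of $I$ has probability at most

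$$n^C\lambda'^{|I|}(1-\lambda')^{n-|I|}.\tag{4}$$

In the first half of the path, the law of the current point given $I$ is

$$\frac{\prod_ib_{x_i}(z_i)}Z\ \mathbb E\Big[\prod_{i\in I}\frac{p_{x_i}(\mathcal P)}{p_{x_i}(\mathcal Q)}\ \prod_{i\notin I}\mathcal P(dz_i)\prod_{i\in I}\mathcal Q(dz_i)\Big],$$

with the expectation taken under the prior. In the product of ratios, the numerator is at most $\ell(Q)^\lambda$. By (3), the denominator is at least $(4n)^{-k(k+1)}4^{-k}\ell(Q)^\lambda$. Summing over $I$ with (4), we bound the law by

$$n^CZ^{-1}\prod_ib_{x_i}(z_i)\ \mathbb E\{(1-\lambda')\mathcal P+\lambda'\mathcal Q\}^{\otimes n}(dz),$$

and Lemma 1 applies.

In the second half, the product of ratios is replaced by

$$\ell(\mathcal P)\Big/\Big\{\prod_{i\notin I}p_{x_i}(\mathcal Q)\prod_{i\in I}p_{x_i}(\mathcal Q')\Big\}\le4^k,$$

and the mixture by $(1-\lambda')\mathcal Q+\lambda'\mathcal Q'$. Because the chosen cells are different, the prior law of $(\mathcal Q,\mathcal Q')$ is unchanged when $\mathcal P'$ is replaced by $\mathcal P$. Lemma 1 applies again, and the claim follows.

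Finally, let $G=\sum_i(f-E_if)^2$. If $z$ and $z'$ differ only in coordinate $i$, then $E_if(z)=E_if(z')$, so $(f(z)-f(z'))^2\le2G(z)+2G(z')$. By independence of the endpoints and the Cauchy–Schwarz inequality,

$$\operatorname{Var}_\pi f\le\mathbb E\{f(z^0)-f(z^{2n})\}^2\le8n\sum_{s=0}^{2n}\mathbb E\,G(z^s)\le n^CK^{2k+2}\mathcal E(f).\qquad\square$$

## 3. Trees with a polynomial bound

The hard data sets in this section take at most two values. Let $x=\lfloor k/2\rfloor$, and suppose that $x$ and $x+1$ occur in proportions $1-q$ and $q$. The likelihood is then a power of $h_q=p_x^{1-q}p_{x+1}^q$. The inequality between arithmetic and geometric means gives

$$h_q(P)\le h_q(Q)\int\psi_Q\,dP,\qquad \psi_Q=(1-q)\frac{b_x}{p_x(Q)}+q\frac{b_{x+1}}{p_{x+1}(Q)}.\tag{5}$$

Up to normalization, $\psi_Q$ is the gradient function of Lindsay (1983).

Let $J$ be $[0,1]$ or $[1/2,1]$, and let $t$ be the point of $J$ nearest to $(x+q)/k$; in all our uses $t<1$. The function $\psi_{\delta_t}$ is $\theta^x(1-\theta)^{k-x-1}$ times an affine function, so its logarithm has second derivative at most $-1$. At $t$ it has value 1 and derivative $(x+q-kt)/\{t(1-t)\}$. Hence

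$$\psi_{\delta_t}(\theta)\le e^{-(\theta-t)^2/2},\qquad\theta\in J.\tag{6}$$

**LEMMA 2.** *Use the Polya tree $P=\mathcal P(\cdot\mid J)$ as the prior. Consider data sets of the above form with sizes $r\to\infty$ and proportions $q_r\to q$, where $q_r=0$ if $k$ is even. Fix a level $D$ finer than $J$, and let $B^*$ be the union of the one or two cells of level $D$ in $J$ whose closures contain $t$. Then, for large $r$, the posterior probability that all $r$ latent values lie in $B^*$ is at least $r^{-C}$. Also, the posterior probability that $P(J\setminus B^*)\le r^{-1/2}$ tends to 1.*

PROOF. By (5) and (6), $\delta_t$ is the unique maximizer of $h_q$ among probability measures on $J$. The functions $h_{q_r}$ are weakly continuous and converge uniformly to $h_q$; for odd $k$, this uses the fact that $p_x$ and $p_{x+1}$ vanish together. Since the prior has full support, every weak neighborhood $\mathcal N$ of $\delta_t$ has posterior probability tending to 1.

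Put $P^*=P(\cdot\mid B^*)$. The set $B^*$ is a neighborhood of $t$ in $J$. If $\mathcal N$ is small and $r$ is large, (6) and continuity give $\psi_{P^*}\le1-c$ on $J\setminus B^*$ for all $P\in\mathcal N$. Since $\int\psi_{P^*}\,dP^*=1$, (5) yields

$$\ell(P)\le\ell(P^*)\exp\{-crP(J\setminus B^*)\},\qquad P\in\mathcal N.$$

If $B^*$ consists of two cells $B$ and $B'$, then

$$(P^*)^{\otimes r}\le\sum_{s=0}^r\{(s/r)P_B+(1-s/r)P_{B'}\}^{\otimes r},$$

because $y^s(1-y)^{r-s}$ is largest at $y=s/r$. Whether there is one cell or two, Lemma 1 for the tree on $J$ therefore gives $\mathbb E\,\ell(P^*)\le r^CZ^*$. Here $Z^*\le Z$ is the contribution to $Z$ from configurations lying entirely in $B^*$. Thus $(1-o(1))Z\le r^CZ^*$, and the part of $\mathcal N$ on which $P(J\setminus B^*)>r^{-1/2}$ contributes at most $r^Ce^{-c\sqrt r}Z$. □

**THEOREM 2.** *For each $k\ge2$, $T(n)$ is bounded by a polynomial if and only if*

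$$\sum_ma_m<\infty\qquad\text{and}\qquad\inf_ma_m^{1/m}>0.$$

*If the $\Theta_i$ are almost surely distinct, then $\log T(n)/\log n\to\infty$.*

PROOF. Sufficiency follows from Theorem 1. In the first three steps below we assume that $\sum a_m=\infty$.

*Step 1: a moment inequality.* For $\mathbf r=(r_0,r_1)$ and $r=r_0+r_1$, let

$$Z_{\rm R}(\mathbf r)=\mathbb E\big[p_x(P)^{r_0}p_{x+1}(P)^{r_1}\big],\qquad P=\mathcal P_{[1/2,1)}.$$

Define $Z_{\rm L}$ in the same way for the left half of $\Omega$. For even $k$ we take $r_1=0$. We claim that, for every $\kappa$ and all sufficiently large $r$,

$$Z_{\rm R}(\mathbf r)^2\le r^{-\kappa}Z_{\rm R}(2\mathbf r).\tag{7}$$

It suffices to prove this along sequences on which $r_1/r$ converges. Lemma 2 and the Cauchy–Schwarz inequality give

$$Z_{\rm R}(\mathbf r)^2\le2Z_{\rm R}(2\mathbf r)\Pr[P(J\setminus B^*)\le r^{-1/2}].$$

On the last event, some cell of $B^*$ has mass at least $1/3$. Consider the siblings of its ancestors at levels $2,\dots,D$. All but at most one are disjoint from $B^*$, and each of those has conditional mass at most $3r^{-1/2}$. The prior probability of the event is therefore $O(r^{-\sigma/2})$, where

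$$\sigma=\sum_{m=2}^Da_m-\max_{2\le m\le D}a_m.$$

This quantity is unbounded in $D$, which proves (7).

*Step 2: even $k$.* Let $N$ count the $\Theta_i$ in $[1/2,1)$. Its prior probabilities $w_r=\Pr[N=r]$ are beta-binomial, so $n^{-C}\le w_r\le1$. Take $n$ even and every $x_i=k/2$. Then $Z_{\rm L}=Z_{\rm R}$, and (7) gives

$$\pi[N=n/2]=\frac{w_{n/2}Z_{\rm R}(n/2,0)^2}Z\le n^C(n/2)^{-\kappa}\pi[N=n].$$

Apply (1) to $A=\{N<n/2\}$ and $F=\{N=n/2\}$. By symmetry $\pi(A)\to1/2$, so $\tau$ eventually exceeds every power of $n$.

*Step 3: odd $k$.* Let $n$ be a multiple of 4 and $\mathbf n=(n_x,n_{x+1})$, with $1/4\le q\le1/2$. Let $g(\mathbf r)$ be the posterior probability that exactly $r_0$ and $r_1$ latent values of the two types lie in $[1/2,1)$. Then

$$g(\mathbf r)=\frac{w_rH(\mathbf r)Z_{\rm L}(\mathbf n-\mathbf r)Z_{\rm R}(\mathbf r)}Z,\qquad H(\mathbf r)=\binom{n_x}{r_0}\binom{n_{x+1}}{r_1}\Big/\binom nr.$$

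For $r\le2\sqrt n$, $H(\mathbf r)$ is within constant factors of $\binom r{r_1}(1-q)^{r_0}q^{r_1}$. Take $r=\lfloor\sqrt n\rfloor$. Then $H(\mathbf r)^2\le CH(2\mathbf r)$, while the Cauchy–Schwarz inequality gives $Z_{\rm L}(\mathbf n-\mathbf r)^2\le Z_{\rm L}(\mathbf n)Z_{\rm L}(\mathbf n-2\mathbf r)$. With (7),

$$g(\mathbf r)^2\le n^Cr^{-\kappa}g(\mathbf 0)g(2\mathbf r)\le n^Cr^{-\kappa},$$

where $C$ does not depend on $\kappa$. Hence $F=\{N=r\}$ has probability smaller than every negative power of $n$, uniformly in $q$.

It remains to choose $q$ so that $A=\{N<r\}$ satisfies $n^{-C}\le\pi(A)\le1/2$. At $q=1/4$, Lemma 2 with $J=[0,1]$ and $D=1$ gives $\pi(A)\ge n^{-C}$. At $q=1/2$, symmetry gives $\pi(A)\le1/2$. Starting at $q=1/4$, change one observation at a time from $x$ to $x+1$, and stop as soon as $\pi(A)\le1/2$.

If a change was made, the last one multiplied the posterior density by $\theta_i/(1-\theta_i)$ and divided it by $Z_{\rm new}/Z_{\rm old}$. For all these data sets, Jensen's inequality gives $Z\ge c^n$, and $\ell\le p_x^{n/2}$. So there is a $c_1>0$ such that $p_x(\mathcal P)\ge c_1$ with posterior probability tending to 1, uniformly in $q$. Consequently,

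$$Z_{\rm old}/Z_{\rm new}=\mathbb E_{\rm new}[p_x(\mathcal P)/p_{x+1}(\mathcal P)]\ge c_1/2.$$

Also, for a small constant $c_2>0$,

$$\pi_{\rm old}[\Theta_i\le c_2]\le o(1)+\sup_{\theta\le c_2}b_x(\theta)/c_1\le1/4.$$

Since $\pi_{\rm old}(A)>1/2$, we obtain $\pi_{\rm new}(A)\ge c_1c_2/8$. Now (1) applies. As $T$ is nondecreasing, Steps 2 and 3 prove that $\log T(n)/\log n\to\infty$.

*Step 4: very small parameters.* Suppose now that $\sum a_m<\infty$. For large $m$, put $n=8^m$ and $t=1/2+2^{-m}$, the midpoint of a cell $B$ of level $m-1$. Take data with values $x$ and $x+1$ and mean $kt$. By (5) and (6),

$$\ell(P)\le\ell(\delta_t)\exp\{-2^mP(B^c)/4\}.\tag{8}$$

Consider either cell of length $1/n$ adjacent to $t$. The prior probability that it contains every $\Theta_i$ is

$$\prod_{j=1}^{3m}\Big(\frac12\prod_{l=1}^{n-1}\frac{a_j+l}{2a_j+l}\Big)\ge n^{-1}(en)^{-S_{3m}}\ge n^{-C}.$$

On that event, $\prod b_{x_i}(\Theta_i)\ge c\,\ell(\delta_t)$. Thus $n^{-C}\ell(\delta_t)\le Z\le\ell(\delta_t)$, and both events have posterior probability at least $n^{-C}$. With $N_0,N_1$ the counts in the halves of $B$, let

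$$A=\{N_0<N_1\},\qquad F=\{|N_0-N_1|\le1\}.\tag{9}$$

We have shown that $\pi(A)$ and $\pi(A^c)$ are at least $n^{-C}$.

For $\alpha\ge1$, the laws $\mathrm{Beta}(\alpha,\alpha)$, $\mathrm{Beta}(\alpha+1,\alpha)$ and $\mathrm{Beta}(\alpha,\alpha+1)$ all give $[1/4,3/4]$ the same probability, which is at least $1/2$. The prior probability that $Y_B\in[1/4,3/4]$ is at most $3a_m$, since $\mathbb E\,Y_B(1-Y_B)\le a_m/2$. Therefore

$$\pi(F,\ N_0+N_1\ge2)\le2\Pr[1/4\le Y_B\le3/4\mid\mathbf x]\le n^Ca_m.$$

By (8), the event $\mathcal P(B)\le1/2$ has posterior probability at most $n^Ce^{-2^m/8}$. Given the data and any $\mathcal P$ outside this event, the $\Theta_i$ lie in $B$ independently with probabilities at least $c$, so $N_0+N_1\le1$ has probability at most $e^{-cn}$. Altogether,

$$\pi(F)\le n^C(a_m+e^{-2^m/8}).$$

By (1), a polynomial bound on $T$ forces $a_m\ge8^{-Cm}$ for all large $m$. □

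## 4. Data from a fair coin

The data in Section 3 are less dispersed than a typical sample from any binomial mixture. From now on, the $x_i$ are i.i.d. binomial $(k,t)$ with $0<t<1$. The posterior of $\mathcal P$ must then concentrate near $t$, and we shall see that the prior favors doing so from one side of a nearby partition point.

Put $L=\log_2n$, $\mu_l=\int(\theta-t)^l\,dP$ and $\Lambda=\log\{\ell(P)/\ell(\delta_t)\}$. The classical identity

$$\sum_x\frac{b_x(\theta)b_x(\theta')}{b_x(t)}=\Big(1+\frac{(\theta-t)(\theta'-t)}{t(1-t)}\Big)^k$$

gives

$$\chi^2:=\sum_x\frac{\{p_x(P)-b_x(t)\}^2}{b_x(t)}=\sum_{l=1}^k\binom kl\frac{\mu_l^2}{\{t(1-t)\}^l}.\tag{10}$$

The only property of the data that we use is

$$|n_x-nb_x(t)|\le C\sqrt{n\log L}\quad\text{for all }x,\tag{11}$$

which holds almost surely for large $n$ by the law of the iterated logarithm. The inequality $\log(1+y)\le y-cy^2$ on bounded ranges, and Taylor's theorem, then give

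$$\Lambda\le C\log L-cn\chi^2,\tag{12}$$

$$\Lambda=-\tfrac12n\chi^2+O\big(\sqrt{n\chi^2\log L}+n\chi^3\big)\qquad\text{for small }\chi.\tag{13}$$

**LEMMA 3.** *Let $B$ be a cell of level $j$, where either $a_{j+1}\ge1$, or $j=0$ and $n\ge2$. Let $\varepsilon$ be the posterior probability of $1/4\le Y_B\le3/4$. Let $\delta$ be the smaller of the posterior probabilities of $Y_B<1/4$ and $Y_B>3/4$. Then $\tau\ge(\delta-\varepsilon)/(4\varepsilon)$.*

PROOF. Use the sets (9). As in Step 4 above, $\pi(F)\le2\varepsilon$. When $N_0\ge N_1$, the conditional Beta density of $Y_B$ is nondecreasing on $(0,1/2]$. Hence $\Pr[Y_B<1/4,\ A^c\mid\mathbf x]\le\varepsilon$, and so $\pi(A)\ge\delta-\varepsilon$. Likewise $\pi(A^c)\ge\delta-\varepsilon$. One of these two probabilities is at least $1/2$, so (1) gives the result. □

For a cell $B$ of level $j$ with midpoint $t_B$, put

$$\xi=2^{j+1}(\theta-t_B),\qquad U=\int\xi\,d\mathcal P_B,\qquad V=\int\xi^2\,d\mathcal P_B,$$

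$$\alpha_m=a_{j+1+m},\qquad\Phi(r)=\sum_{m\ge1}\alpha_m(r-m)^+.$$

The next lemma compares two ways of making $V$ small. In the first, both halves of $B$ carry substantial mass. In the second, a heavy cluster lies very close to $t_B$, and a light cluster farther away on the other side corrects the mean.

**LEMMA 4.** (a) *For every integer $R\ge3$,*

$$\Pr[1/4\le Y_B\le3/4,\ V\le4^{-R}]\le2^{-4\Phi(R-2)}.$$

(b) *Let $u>v\ge1$ be integers with $2^{u-v}\ge70u$, and let $|z|\le2^{-u-3}$ and $0<\eta\le2^{-u}$. Then*

$$\Pr[Y_B<1/4,\ |U-z|\le\eta,\ V\le90u^22^{-u-v}]\ge\min(1,\alpha_0)\,\eta\,2^{-\Phi(u)-3\Phi(v)-6(1+\alpha_0)u}.$$

*The same bound holds with $Y_B>3/4$ in place of $Y_B<1/4$.*

PROOF. If $y\sim\mathrm{Beta}(\alpha,\alpha)$ and $0\le s\le1$, then

$$s^\alpha/2\le\Pr[y\le s]\le(4s)^\alpha.\tag{14}$$

This follows from $1/2\le1/\{\alpha\mathrm B(\alpha,\alpha)\}\le4^\alpha/2$, where $\mathrm B$ is the beta function, and from comparison with $\mathrm{Beta}(\alpha,1)$ when $\alpha\ge1$. Also, the density at $s\le1/2$ is at least $\min(1,\alpha)s^\alpha/2$.

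In either half of $B$, let $H$ be the conditional law of $|\xi|$ under $\mathcal P$, and let $y_m=H[2^{-m},2^{1-m})/H[0,2^{1-m})$. The $y_m$ of the two halves and $Y_B$ are independent, with $y_m\sim\mathrm{Beta}(\alpha_m,\alpha_m)$. Moreover,

$$H[2^{-m},2^{1-m})\le y_m\le H[2^{-m},1].$$

In (a), each $H$ has second moment at most $4^{1-R}$, so $y_m\le4^{m+1-R}$ by Markov's inequality. Apply (14) in both halves for $m\le R-2$.

For (b), impose the conditions

$$\begin{aligned}
\text{right half:}\quad&y_m\le2^{-(u-m)-(v-m)^+}\quad(m\le u),&&y_{u+1}\ge1/2;\\
\text{left half:}\quad&y_m\le4^{-(v-m)}\quad(m\le v),&&y_{v+1}\ge1/2.
\end{aligned}$$

By (14), they hold with probability at least $2^{-\Phi(u)-3\Phi(v)-u-v-2}$. Summing over the intervals $[2^{-m},2^{1-m})$ shows that the means $e_0$ and $e_1$ of the left and right $H$ satisfy

$$e_0\ge2^{-v-2},\qquad2^{-u-2}\le e_1\le(2u+1)2^{-u}.$$

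Their second moments are at most $(4v+1)4^{-v}$ and $(4u+1)2^{-u-v}$, respectively.

Now $U=(1-Y_B)e_1-Y_Be_0$ equals $z$ when $Y_B$ equals

$$y^*=\frac{e_1-z}{e_0+e_1}\in[2^{-u-4},\ 16u2^{v-u}].$$

If $y^*\le Y_B\le y^*+\eta/2$, then $|U-z|\le\eta$ and $Y_B\le17u2^{v-u}<1/4$, and the bound on $V$ follows. This interval has probability at least $\min(1,\alpha_0)\eta\,2^{-2-(u+4)\alpha_0}$. Multiplying the two probabilities proves the first assertion of (b), and reflection gives the second. □

**THEOREM 3.** *Let $a_m=a_1m^\gamma$ with $\gamma>-1$, and let the data be i.i.d. binomial $(k,1/2)$. Almost surely, for all large $n$,*

$$c(\log n)^{\gamma+2}\le\log\tau\le\log T(n)\le C(\log n)^{\gamma+2},$$

*where $c$ and $C$ depend only on $a_1$, $\gamma$ and $k$.*

PROOF. Theorem 1 gives the upper bound. For the lower bound, take $B=\Omega$. Then

$$\Phi(r)\sim\frac{a_1r^{\gamma+2}}{(\gamma+1)(\gamma+2)},\qquad cV^2\le\chi^2\le C(U^2+V^2).$$

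Choose a small $s\in(0,1)$ for which

$$\kappa=4-(1+s)^{\gamma+2}-3(1-s)^{\gamma+2}>0.$$

This is possible because the expression vanishes at $s=0$ and has positive derivative there.

Apply Lemma 4(b) with

$$u=\lceil(1+s)L/4\rceil,\qquad v=\lceil(1-s)L/4+2\log_2L\rceil,\qquad z=0,\qquad\eta=n^{-1/2}.$$

On the event in that lemma, $n\chi^2\le C$. By (13),

$$\mathbb E[e^\Lambda;\ Y_\Omega<1/4]\ge2^{-(4-\kappa+o(1))\Phi(L/4)},$$

and the same holds for $Y_\Omega>3/4$.

Next take $R=\lfloor L/4-\sqrt L\rfloor$. If $V>4^{-R}$, then $n\chi^2\ge c\,2^{4\sqrt L}$, which exceeds every power of $L$. By (12) and Lemma 4(a),

$$\mathbb E[e^\Lambda;\ 1/4\le Y_\Omega\le3/4]\le2^{-(4+o(1))\Phi(L/4)}.$$

Thus $\delta/\varepsilon\ge2^{(\kappa+o(1))\Phi(L/4)}$, and Lemma 3 applies. □

REMARK 1. The bottleneck affects an ordinary posterior summary. Suppose the counts satisfy (11) with $t=1/2$ and are symmetric, so that $\Pr[\Theta_{n+1}<1/2\mid\mathbf x]=1/2$. The usual Gibbs estimate of this probability averages $(a_1+N_0)/(2a_1+n)$ along the run.

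Fix $\rho\in(0,1/4)$. Replacing $[1/4,3/4]$ by $[\rho,1-\rho]$ in Lemma 4(a) only changes $R-2$ to $R-C$. The proof above and conjugacy then give

$$\pi[2\rho\le N_0/n\le1-2\rho]\le\exp\{-c(\log n)^{\gamma+2}\}.$$

So even when the sampler starts in equilibrium, a run of polynomial length returns an estimate near 0 or near 1, with probability tending to 1.

## 5. Data from almost every coin

The point $1/2$ is the first split of the tree, and one might hope that the sampler is fast whenever the true value avoids the partition points. However, almost every $t$ is unusually close to a partition point at infinitely many scales, and this is enough to produce bottlenecks.

**THEOREM 4.** *Let $a_m=a_1m^\gamma$ with $\gamma\ge2$. For Lebesgue-almost every $t\in(0,1)$, there is a nonrandom sequence of sample sizes tending to infinity with the following property. If the data are i.i.d. binomial $(k,t)$, then almost surely, for all large $n$ in the sequence,*

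$$\log\tau\ge c(\log n)^\gamma(\log\log n)^2.$$

PROOF. *Step 1: choice of scales.* Put $u=\lfloor\log_2j\rfloor$. Consider the event that binary digits $j+1,\dots,j+u+6$ of $t$ are $1,0,\dots,0$. Along $j=\lceil3i\log_2i\rceil$, these events are eventually independent and their probabilities have infinite sum. Almost every $t$ therefore satisfies infinitely many of them. By the first Borel–Cantelli lemma, almost every $t$ also satisfies $\operatorname{dist}(t,2^{-m}\mathbb Z)\ge c\,2^{-m}m^{-2}$ for all $m\ge1$, with $c$ depending on $t$.

Fix such a $t$, and let $j\to\infty$ through the levels at which the digit event occurs. Let $B$ be the cell of level $j$ containing $t$. Then $\xi_0=2^{j+1}(t-t_B)$ lies in $[0,2^{-u-5}]$. Write $a=a_j$ and $S=S_j\asymp ja$, and define

$$n=\lceil16^jj^{6/5}S\rceil,\qquad\sigma=\sqrt{S/n}\sim4^{-j}j^{-3/5},\qquad v=\lceil2u/3\rceil,\qquad R=\lfloor7u/9\rfloor.$$

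Then $L\sim4j$, and $\Phi(r)\sim ar^2/2$ for $r\asymp u$. Hence

$$4\Phi(R-2)-\Phi(u)-3\Phi(v)\sim\tfrac7{162}\,au^2.\tag{15}$$

It will suffice to estimate posterior probabilities up to factors $e^{o(au^2)}$.

*Step 2: the mass outside $B$.* For $m\le j$, let $B_m$ be the sibling of the level-$m$ ancestor of $B$. Put

$$\rho_m=\operatorname{dist}(t,B_m),\quad W_m=\mathcal P(B_m),\quad d_m=\int(\theta-t)^2\,d\mathcal P_{B_m},\quad\Delta=\sum_mW_md_m.$$

The $B_m$ have distinct dyadic lengths, so the $i$th nearest on either side of $t$ is at distance at least $2^{i-3-j}$. Thus

$$\sum_m\rho_m^{-1}\le C2^j,\qquad\rho_m\ge c\,2^{-m}j^{-2}.\tag{16}$$

The vector $W$, the measures $\mathcal P_{B_m}$ and the measure $\mathcal P_B$ are independent. With $r_m=1-W_1-\dots-W_m$, the density of $W$ on the simplex is

$$\prod_{m=1}^j\frac{W_m^{a_m-1}}{\mathrm B(a_m,a_m)}\ \times\ \prod_{m=1}^jr_m^{a_m-1}r_{m-1}^{1-2a_m}.\tag{17}$$

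Suppose that $\Delta\le C\sqrt j\,\sigma$. Since $d_m\ge\rho_m^2$, (16) gives $\sum W_m\le Cj^{-1/10}$ and $W_m\le Cj^44^{m-j}$. Splitting the sum at $j-m=4\log_2j$, we obtain

$$\sum_m(1-r_m)=\sum_m(j-m+1)W_m=o(1).$$

On this range, therefore, the second product in (17) is $e^{o(a)}$, and $\mathcal P(B)=r_j\ge1/2$.

Let $\beta=\frac12\binom k2\{t(1-t)\}^{-2}$. Define a measure $\nu$ by giving the $\mathcal P_{B_m}$ their prior law and giving $W\in(0,\infty)^j$ the weight

$$e^{-\beta n\Delta^2}\prod_m\frac{W_m^{a_m-1}}{\mathrm B(a_m,a_m)}\,dW.$$

Substitute $W_md_m=\Delta\zeta_m$. This shows that the total mass $\|\nu\|$ is finite and that, under $\nu/\|\nu\|$,

$$\beta n\Delta^2\sim\mathrm{Gamma}(S/2,1),\qquad\zeta\sim\mathrm{Dirichlet}(a_1,\dots,a_j).\tag{18}$$

Integrating only over $W\in(0,1/n)^j$ gives $\|\nu\|\ge2^{-j-1}n^{-S}\ge e^{-CjS}$.

Let $\mathcal K=\{n\chi^2\le C_0jS\}$. By (12), we can choose $C_0$ so large that $\mathbb E[e^\Lambda;\mathcal K^c]\le\|\nu\|e^{-jS}$. On $\mathcal K$ we have $\Delta\le\mu_2\le C\sqrt j\,\sigma$. Because $\gamma\ge2$ implies $\sqrt{jS}\le Ca$, (13) also gives

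$$\Lambda=-\tfrac12n\chi^2+o(au^2)\qquad\text{on }\mathcal K.\tag{19}$$

*Step 3: balanced configurations.* Write $\mu_2=\Delta+\omega$, where

$$\omega=\mathcal P(B)\,4^{-j-1}\int(\xi-\xi_0)^2\,d\mathcal P_B.$$

By (10), $n\chi^2/2\ge\beta n\Delta^2+2\beta n\Delta\omega$. On $\mathcal K$, if $\beta n\Delta^2\ge S/4$ and $V>4^{-R}$, then

$$n\Delta\omega\ge cn\sigma4^{-j-R}\ge cSj^{3/5-14/9}\ge caj^{2/45}.$$

By (18), the event $\beta n\Delta^2<S/4$ has $\nu$-measure at most $\|\nu\|e^{-cS}$. Both $aj^{2/45}$ and $S$ are of larger order than $au^2$. Combining (17), (19) and Lemma 4(a), we get

$$\mathbb E[e^\Lambda;\ 1/4\le Y_B\le3/4]\le\|\nu\|\,2^{-4\Phi(R-2)+o(au^2)}.\tag{20}$$

*Step 4: unbalanced configurations.* Under $\nu/\|\nu\|$, the mean of $\zeta_m$ is $a_m/S\le C/j$. By (16), (18) and Markov's inequality, the conditions

$$\Delta\le C\sigma,\qquad\sum_m\zeta_m/\rho_m\le C2^j/j,\qquad\sum_m\zeta_m2^{-m}\le C/S$$

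hold on a set of $\nu$-measure at least $\|\nu\|/2$. By Step 2, $W$ lies in the simplex on this set, and the second product in (17) is $e^{o(a)}$.

Fix a point of this set. The contribution to $\mu_1$ from outside $B$ has absolute value at most $\Delta\sum\zeta_m/\rho_m\le C2^{-j}j^{-8/5}$. Therefore $\mu_1=\mathcal P(B)2^{-j-1}(U-z)$, where $z$ does not depend on $\mathcal P_B$ and

$$|z|\le\xi_0+Cj^{-8/5}\le2^{-u-3}.$$

Apply Lemma 4(b) with this $z$ and $\eta=n^{-1/2}$. On the event in that lemma, $n\mu_1^2\le1$ and

$$\omega\le C4^{-j}u^2j^{-5/3}\le C\sigma u^2j^{-16/15}.$$

It follows that $n\mu_2^2-n\Delta^2\le CSu^2j^{-16/15}=o(a)$. For $l\ge3$,

$$|\mu_l|\le\Delta\sum_m\zeta_m2^{1-m}+2^{-j}\omega\le C\sigma/S,$$

so $n\mu_l^2=o(1)$. By (10), $n\chi^2/2\le\beta n\Delta^2+o(a)$, and in particular the configuration belongs to $\mathcal K$. Since $\log(1/\eta)+(1+\alpha_0)u=o(au^2)$, we conclude that

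$$\mathbb E[e^\Lambda;\ Y_B<1/4]\ge\|\nu\|\,2^{-\Phi(u)-3\Phi(v)-o(au^2)}.\tag{21}$$

The same bound holds for $Y_B>3/4$. By (15), (20) and (21), $\log(\delta/\varepsilon)\ge cau^2$. Lemma 3 and $j\asymp\log n$ complete the proof. □

REMARK 2. For large $n$, the lower bounds in Theorems 3 and 4 use the Beta laws of the splits only down to level $\frac12\log_2n$. They therefore remain true if the tree is truncated at that level or any deeper one, with uniform distributions on the terminal cells.

REMARK 3. All the lower bounds concern samplers that move one latent value at a time. They do not exclude fast algorithms that move many values together. They are also asymptotic, and say nothing against the six-observation analysis in Lavine (1994).

EXAMPLE 1. Example 2 of Lavine (1994) has $k=5$ and $a_m=m^2$. For that model, $T(n)$ lies between $\exp\{c(\log n)^4\}$ and $\exp\{C(\log n)^4\}$ for large $n$, and the lower bound holds almost surely for fair coins. For almost every other coin, almost surely $\tau\ge\exp\{c(\log n\,\log\log n)^2\}$ for infinitely many $n$. Under the Dirichlet process prior of Berry and Christensen (1979), Theorem 1 gives a polynomial bound for the same data.
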